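# Multivectors Are Not Enough: Exponential Lower Bounds for Late Interaction

Claude

*Autonomous unpublished manuscript*

## Abstract

Agarwal et al. recently showed that AND-of-OR queries have polynomial-size multi-vector embeddings but require exponentially large single vectors. We ask what multi-vector embeddings themselves cannot do, and show that one more OR defeats them. Over a sufficiently large vocabulary, ranking documents correctly for a disjunction of $k$ AND-of-OR queries, each of length polynomial in $k$, requires multi-vector size $2^{\Omega(k)}$. The bound holds for any number of vectors, any real weights and any margin.

We also determine how many vectors AND-of-OR queries need. With $m$ clauses of width $4m^2$, the optimal size using $A\le m$ query vectors is $m^{\Theta(m/A)}$. Polynomial size also requires, up to a polylogarithmic factor, as many document vectors as a clause has literals. Large vocabularies are necessary for these results. On small ones, including the hard instance of Agarwal et al., two document vectors suffice for AND-of-OR queries.

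## 1 Introduction

Late-interaction retrievers such as ColBERT [16] keep a set of vectors for each text. Under the Chamfer score, every query vector picks its best document vector, and the resulting inner products are added. This sum of maxima resembles a conjunction of disjunctions, and Agarwal et al. [1] turned the resemblance into a theorem. They exhibit AND-of-OR relevance matrices that multivectors order correctly at polynomial size and single vectors only at exponential size. Their ANDOR benchmark poses the same rule as faceted search: a shopper lists acceptable values in several categories, and a product must offer one of them in every category.

This separation leaves the limits of multivectors unexplored. *Is there a Boolean query that does to multivectors what AND-of-OR does to single vectors?* And for AND-of-OR itself, *how many vectors are needed, and on which side?* Sign-rank does not directly answer either question, because the separation says precisely that a small multi-vector representation can have huge sign-rank.

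**Contributions:** We answer both questions for the ANDOR relevance rule when the vocabulary of attribute values may be arbitrarily large. Suppose the shopper would accept any one of $k$ different specifications. Each specification has a compact multi-vector representation whose size does not depend on the vocabulary, but we prove that their disjunction needs size exponential in $k$. To our knowledge, this is the first superpolynomial lower bound for Boolean queries against unrestricted Chamfer scoring.

For a single specification, we give nearly matching bounds on the numbers of query and document vectors needed at polynomial size. Finally, we show that the pattern matrix of [1] cannot yield such bounds, since its vocabulary is too small.

## 2 Related Work

Weller et al. [20] relate single-vector retrieval to sign-rank, and [1] combine this connection with the theorem of Razborov and Sherstov [19]. MUVERA [8] approximates Chamfer scores by inner products, with lower bounds due to Jayaram [14] and Jayaram et al. [15]. Bun and Juvekar [7] prove that an intersection of two halfspaces can have exponential sign-rank. After complementation, their result shows that a second document vector can already save an exponential factor. All of these lower bounds are against single vectors.

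Killingback et al. [17] study the capacity of late interaction, including constructions for sparse inner products and positive CNF queries. The limitation behind their signed variant concerns exact scores, whereas we require only a correct ordering. Recent practical work reduces the number of vectors per document [2, 3], and our Theorem 2 gives a worst-case limit on such reductions under Chamfer scoring.

Bounds that do not depend on the size of the alphabet are the subject of constant-cost communication complexity [10, 13]. We reach this regime through Ramsey theory. Lemma 3 is a version for grids of Pór's theorem on vector sequences [18], and the leading coordinate in Lemma 4 is in the spirit of Fishburn and Graham [9]. We then use random restrictions in the manner of Håstad [12], analysed by Razborov's encoding argument [4]. Berg and Ulfberg [6] used the same broad plan for circuits, restricting a threshold of constant-depth circuits until a Minsky–Papert bound applies. Here the bottom gates are arbitrary real inner products, so they must first be given a combinatorial form.

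## 3 Preliminaries

Logarithms are in base 2.

**Multi-vector representation.** An *$(A,K,d)$-representation* assigns vectors $q_1(X),\dots,q_A(X)\in\mathbb R^d$ to each query $X$ and vectors $p_1(Y),\dots,p_K(Y)\in\mathbb R^d$ to each document $Y$. Its score is

$$S(X,Y)=\sum_{i=1}^{A}\max_{j\in[K]}\langle q_i(X),p_j(Y)\rangle .$$

We require it to preserve the retrieval ordering of the given relevance matrix. That is, each query has a threshold $\theta(X)$ such that $S(X,Y)>\theta(X)$ for relevant $Y$ and $S(X,Y)<\theta(X)$ for irrelevant $Y$. As in [1], its *size* is $s=d\cdot\max(A,K)$.

Shorter queries can be padded with zero vectors and shorter documents with repeated vectors. Averaging instead of summing does not affect the ordering. Our lower bounds allow arbitrary norms, and our constructions can be made unit-norm by scaling and adding two coordinates.

**Faceted relevance matrices.** In the matrix $R(m,L,V)$, a query $X=(X_1,\dots,X_m)$ and a document $Y=(Y_1,\dots,Y_m)$ are tuples of nonempty subsets of $[V]$, each of size at most $L$. Relevance follows the ANDOR rule:

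$$Y\text{ is relevant to }X\iff X_c\cap Y_c\neq\varnothing\ \text{ for every category }c\in[m].$$

The matrix $R_k(m,L,V)$ has the same documents. Its queries are lists of $k$ queries of $R(m,L,V)$, called *alternatives*. A document is relevant if it is relevant to at least one alternative.

**Grids and types.** The *type* of a pair $x,y\in[N]^n$ is

$$\tau(x,y)=(\operatorname{sgn}(x_\ell-y_\ell))_{\ell\in[n]}\in\{-,0,+\}^n .$$

We write $x\prec y$ if $x_\ell<y_\ell$ for every $\ell$, and call $x^1\prec\dots\prec x^t$ a *chain*. A *subgrid* is a product of $n$ subsets of $[N]$ with a common size $N'$. We identify it with $[N']^n$ in the order-preserving way, which keeps types and chains unchanged.

The *sign-rank* of a Boolean matrix is the least rank of a real matrix that is positive on its ones and negative on its zeros. Our lower bounds use two published results.

**Lemma 1** ([19, Theorem 1.1]). *The matrix $F_\mu(a,b)=\bigwedge_{r=1}^{\mu}\bigvee_{t=1}^{\mu^2}(a_{rt}\wedge b_{rt})$, with $a,b\in\{0,1\}^{\mu^3}$, has sign-rank $2^{\Omega(\mu)}$.*

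**Lemma 2** (Product Ramsey theorem [11]). *Fix $n,t,N'$ and a number of colors. If $N$ is large enough, every coloring of the chains of length $t$ in $[N]^n$ is constant on some subgrid of side $N'$.*

Lemma 2 also makes any function of pairs $(x,y)$ with boundedly many values depend only on the type. To see this, note that a chain $z\prec z'$ defines one pair of each type, with coordinates $(z_\ell,z'_\ell)$, $(z_\ell,z_\ell)$ or $(z'_\ell,z_\ell)$. Color the chain by the values on these pairs, apply the lemma, and delete the largest value of each coordinate.

Each proof below passes to a subgrid a bounded number of times. The final side can therefore be made as large as we wish.

## 4 Overview of Results

Our main result places no restriction on how a representation divides its size between vectors and dimensions.

**Theorem 1.** *For every sufficiently large $k$ there is $V_0$ such that, for all $V\ge V_0$, every multi-vector representation of $R_k(k^4,k^5,V)$ has size $2^{\Omega(k)}$.*

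The second result concerns a single AND-of-OR query.

**Theorem 2.** *There is an absolute constant $c_0>0$ with the following property. For all $m,L$ and all sufficiently large $V$, every $(A,K,d)$-representation of $R(m,L,V)$ satisfies*

$$\text{(a)}\quad K^A\ \ge\ \left(\frac{L}{\log(Ad+1)}\right)^{m},\qquad\quad
\text{(b)}\quad \log(4Ad+1)\ \ge\ c_0\min\left\{m,\ \sqrt{\frac{L}{K\log(2d)}}\right\}.$$

Part (a) is the price of using few query vectors. Part (b) is the price of using few document vectors, even when query vectors are plentiful. Both should be compared with the following construction.

**Theorem 3.** *Let $A\in[m]$, $g\in[L]$ and $h=\lceil L/g\rceil$. For every $V$, the matrix $R(m,L,V)$ has an $(A,K,d)$-representation with $K=g^{\lceil m/A\rceil}$ and $d=m\binom{2L+h}{h}$. Relevant pairs score $0$ and irrelevant pairs score at most $-1$.*

In particular, $m$ query vectors and $L$ document vectors of dimension $m(2L+1)$ always suffice. The matrix of Theorem 1 is thus ordered correctly by the maximum of $k$ Chamfer scores of polynomial size. Merging them into one Chamfer score has exponential cost.

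At the width used in [1], Theorems 2 and 3 give the following.

**Corollary 4.** *Let $m\ge2$ and $L=4m^2$, and let $V$ be sufficiently large.*

1. *For $A\in[m]$, the least size of a representation of $R(m,L,V)$ with $A$ query vectors is $m^{\Theta(m/A)}$.*
2. *Every representation with $K$ document vectors has size $2^{\Omega((L/K)^{1/3})}$.*

*Hence polynomial size requires $A=\Omega(m)$ and $K=\Omega(L/\log^3m)$, and it is attained with $A=m$ and $K=L$.*

Our last result explains why the vocabulary has to be large.

**Theorem 5.** *Let $V\ge2$.*

1. *$R(m,L,V)$ has a representation with two document vectors and size $\operatorname{poly}(m,L,\log V)$.*
2. *$R_k(m,L,V)$ has a representation with one query vector and size $2^{\operatorname{polylog}(kmL\log V)}$.*

The pattern matrix of [1] is a submatrix of $R(m,L,V)$ with $L,V=O(m^2)$: the categories are its clauses, and the values are pairs (position, bit). It therefore needs only two document vectors at polynomial size, or one query vector at quasi-polynomial size. Part 2 also shows that any bound like Theorem 1 requires $V\ge 2^{2^{k^{\Omega(1)}}}$.

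## 5 Proofs

We begin with the construction. It uses squared vanishing polynomials, the classical device behind the neighborliness of cyclic polytopes.

*Proof of Theorem 3.* Repeat values so that each $Y_c$ is listed as $g$ groups of $h$ values. If $b_1,\dots,b_h$ is group $j$, put

$$\phi_{cj}=-\prod_{t=1}^{h}\prod_{a\in X_c}(b_t-a)^2 .$$

This is $0$ if the group meets $X_c$, and at most $-1$ otherwise. It is a symmetric polynomial in $b_1,\dots,b_h$ of degree at most $2L$ in each variable. So it is the inner product of a coefficient vector depending only on $X_c$ with the vector of the $\binom{2L+h}{h}$ monomial symmetric polynomials of the group.

Give each category its own block of coordinates, and divide the categories into $A$ bundles of size at most $\lceil m/A\rceil$. Query vector $i$ holds the coefficient vectors of bundle $i$ and is zero elsewhere. Document vectors are indexed by $J\in[g]^{\lceil m/A\rceil}$. In the block of the $t$-th category of any bundle, vector $J$ holds the symmetric polynomials of group $J_t$.

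Each query vector chooses the groups of its categories independently. Therefore $S=\sum_c\max_j\phi_{cj}$, which proves the theorem. ∎

The lower bounds have two stages. We first show that, on a suitable subgrid, every comparison made by a Chamfer score is computed by a narrow decision tree. We then restrict the instance until these comparisons are so simple that the whole score matrix has low rank.

### 5.1 From Inner Products to Decision Trees

**Lemma 3.** *Fix $n,d,N'$ and $C\ge2$, and let $N$ be large enough. For every $u:[N]^n\to\mathbb R^d$ there are a subgrid of side $N'$ and positive functions $f_1,\dots,f_e$ on it, with $e\le d$, whose span contains every coordinate of $u$ and which satisfy*

$$\frac{f_j(x')}{f_i(x')}\ \ge\ C\,\frac{f_j(x)}{f_i(x)}\qquad\text{whenever } i<j\text{ and }x\prec x'.\tag{1}$$

*Proof.* By Lemma 2, we may assume for each $t\le d+1$ that either all chains of length $t$ have linearly independent images under $u$, or none does. Let $e$ be the largest length for which they do. If there is no such length, then $u=0$ and we take $e=0$.

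Delete the lowest $e$ values of every coordinate. All remaining vectors lie in the span of the images of the deleted chain, which we identify with $\mathbb R^e$. After passing to another subgrid and choosing an orientation, every chain of length $e$ has positive determinant. Inside determinants we write $x$ for $u(x)$.

For $1\le i<e$, consider a chain of length $e+2$ written as

$$w_1\prec\dots\prec w_{i-1}\prec x^1\prec x^2\prec x^3\prec x^4\prec w_{i+2}\prec\dots\prec w_e .$$

Put $[x,x']=\det(w_1,\dots,w_{i-1},x,x',w_{i+2},\dots,w_e)$, and define the cross-ratio

$$\kappa_i(x^1,x^2,x^3,x^4)=\frac{[x^1,x^3]\,[x^2,x^4]}{[x^1,x^2]\,[x^3,x^4]} .$$

Pass to a subgrid on which, for each $i$, the inequality $\kappa_i\ge2$ holds for all chains or for none.

We claim that it holds for all. Take five middle points $x^1\prec\dots\prec x^5$ and work in the plane obtained by factoring out the $w$'s. All brackets of increasing pairs are positive, so each $x^a$ is a nonnegative combination of $x^1$ and $x^5$. Positive rescaling does not change cross-ratios, so we may assume $x^a=(1-t_a)x^1+t_ax^5$. Then $[x^a,x^b]=(t_b-t_a)[x^1,x^5]$ and $t_1<\dots<t_5$. Consequently,

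$$\kappa_i(x^1,x^2,x^3,x^4)\ge\frac{t_4-t_2}{t_4-t_3},\qquad \kappa_i(x^2,x^3,x^4,x^5)\ge\frac{t_4-t_2}{t_3-t_2}.$$

One of the right-hand sides is at least $2$, which proves the claim.

Let $l_1\prec\dots\prec l_e$ and $r_1\prec\dots\prec r_e$ be the lowest and highest chains. For $l_e\prec x\prec r_1$, define

$$f_i(x)=\det(l_1,\dots,l_{i-1},x,r_{i+1},\dots,r_e)>0 .$$

The $i$-th of these linear functionals vanishes at $l_1,\dots,l_{i-1}$ but not at $l_i$. They therefore form a basis of the dual of $\mathbb R^e$.

From $x$ to $x'\succ x$, the ratio $f_{i+1}/f_i$ is multiplied by $\kappa_i(l_i,x,x',r_{i+1})\ge2$. Keeping every $\lceil\log C\rceil$-th value of each coordinate gives (1). ∎

**Lemma 4.** *Let $M$ be a matrix of rank at most $d$ on $[N]^n\times[N]^n$ whose sign depends only on the type, where $N$ is large enough in terms of $n$ and $d\ge1$. Then there is a binary tree with at most $d$ leaves that queries coordinates $\tau_\ell$, none twice on a path, and branches on the answers $-$ and $+$. For each leaf, $\operatorname{sgn}M$ is constant on all types in $\{-,0,+\}^n$ consistent with the answers leading to it.*

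*Proof.* The case $n=0$ is trivial. Otherwise, apply Lemma 3 with $C=d^2+1$ to write $M(x,y)=\sum_i f_i(x)g_i(y)$ on a subgrid. Pass to a subgrid on which each $g_i$ has constant sign, and discard the terms with $g_i=0$. If no term remains, one leaf suffices.

Say that $j$ *dominates* $i$ at $(x,y)$ if $|f_j(x)g_j(y)|>d\,|f_i(x)g_i(y)|$. This relation is transitive and irreflexive. After passing to a further subgrid, it depends only on $\tau(x,y)$. We may likewise assume that each comparison between $(f_j/f_i)(x)$ and $(f_j/f_i)(x')$ depends only on $\tau(x',x)$.

*Claim.* For $i<j$, one of the following holds:

- one of the two indices dominates the other at every type; or
- there is a coordinate $\ell=\ell(i,j)$ such that $j$ dominates $i$ whenever $\tau_\ell=+$, and $i$ dominates $j$ whenever $\tau_\ell=-$.

Put $\rho=f_j/f_i$. We first find a coordinate $\ell$ such that

$$x_\ell<x'_\ell\ \Longrightarrow\ \rho(x)<\rho(x').\tag{2}$$

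Suppose there is none. Then for each $\ell$ there is a type $\pi^\ell$ with $\pi^\ell_\ell=+$ such that $\rho(x')\le\rho(x)$ whenever $\tau(x',x)=\pi^\ell$. Start at the center of the grid and take $n$ steps. Step $\ell$ adds $n$ to coordinate $\ell$, and adds $\pi^\ell_t\in\{-1,0,1\}$ to every other coordinate $t$. No step increases $\rho$, yet in total every coordinate grows by at least $1$. This contradicts (1).

Now fix $y$ at the center. As $\rho(x)$ grows, the outcome at $(x,y)$ moves from "$i$ dominates" through "neither" to "$j$ dominates". Any two types with $\tau_\ell=+$ can be realized by points $x,x'$ with $x_\ell<x'_\ell$, in either order. By (2), all such types have the same outcome.

That outcome is not "neither". Indeed, the all-plus type is realized by points $x\prec x'$, and between them $\rho$ grows by a factor greater than $d^2$. The same reasoning applies to $\tau_\ell=-$. By (2), the outcomes for $\tau_\ell=-,0,+$ occur in weakly increasing order. The claim follows.

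We now build the tree. At a node, call $i$ a *survivor* if no single index dominates $i$ at all consistent types. A survivor always exists: take a largest term at any consistent pair.

If there is only one survivor $i$, then by transitivity it dominates every other index at all consistent types. Hence $\operatorname{sgn}M=\operatorname{sgn}g_i$ there, and we make the node a leaf.

Otherwise, every pair of survivors falls under the second case of the claim, with a coordinate that has not yet been queried. Let $i$ and $i'$ be the smallest and largest survivors, and query $\ell=\ell(i,i')$. For every survivor $j$ between them, we have $\ell\in\{\ell(i,j),\ell(j,i')\}$. If not, some consistent type has $\tau_{\ell(i,j)}=\tau_{\ell(j,i')}=+$ and $\tau_\ell=-$, and domination is cyclic at that type.

Thus each survivor is eliminated on at least one branch. The two children have disjoint nonempty subsets of the survivors, so the tree has at most $d$ leaves. ∎

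Lemma 4 says nothing once a queried coordinate equals $0$, because the leading terms may then cancel. These coordinates are exactly the matches that decide relevance. We handle them by starting a new tree after each one.

A *comparison tree* is a ternary decision tree on types that queries no coordinate twice on a path. For a node $v$, let $\lambda(v)$ be the number of leaves reachable from $v$ without using a $0$-edge. The *breadth* of the tree is $\max_v\lambda(v)$.

**Lemma 5.** *Let vectors $q_i(x),p_j(y)\in\mathbb R^d$ and thresholds $\theta(x)$ be given for $x,y\in[N]^n$, where $N$ is large enough in terms of $n,A,K,d$. On some subgrid of side at least $3$, all of the following are computed by comparison trees:*

1. *each sign $\operatorname{sgn}\langle q_i,p_j-p_{j'}\rangle$, with breadth at most $d$;*
2. *each winner $W_i$, defined as the least $j$ maximizing $\langle q_i,p_j\rangle$, with breadth at most $d^{K-1}$;*
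3. *for each $J\in[K]^A$, the sign of $P_J=\sum_i\langle q_i,p_{J_i}\rangle-\theta$, with breadth at most $Ad+1$.*

*Proof.* Pass to a large subgrid on which all these signs depend only on the type. The matrices in (1) and (3) have rank at most $d$ and $Ad+1$, respectively.

Take the tree of Lemma 4 for one such matrix, and add a $0$-edge at every internal node. The answers leading through a new edge can be imposed by fixing the corresponding coordinates of $x$ and $y$. This gives a submatrix on a grid with the same side and fewer coordinates, whose tree we attach recursively. A path without $0$-edges stays inside one binary tree, which proves (1) and (3).

For (2), find the winner by $K-1$ successive comparisons. At each leaf reached so far, attach a fresh tree for the next comparison, built for the submatrix determined by the answers so far. Each round multiplies the breadth by at most $d$. ∎

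### 5.2 Two Random Restrictions

A *$\gamma$-restriction* leaves each coordinate *live* independently with probability $\gamma$. Otherwise it fixes $(x_\ell,y_\ell)$ to $(1,2)$ or $(2,1)$ with equal probability, so that the coordinate is not a match. A live coordinate is controlled by a query bit $\alpha_\ell$ and a document bit $\beta_\ell$:

$$x_\ell=1+\alpha_\ell,\qquad y_\ell=3-\beta_\ell,\qquad z_\ell:=\alpha_\ell\wedge\beta_\ell .$$

Its type is $0$ if $z_\ell=1$, and $-$ otherwise. A comparison tree thus becomes a Boolean decision tree in $z$.

Define the *weight* of this Boolean tree as $Z=\sum_{\text{leaves}}2^{\text{depth}}$. Its depth is at most $\log Z$. The condition $z_\ell=1$ is a combinatorial rectangle in $(\alpha,\beta)$, and $z_\ell=0$ is a disjoint union of two. Hence the pairs $(\alpha,\beta)$ split into at most $Z$ rectangles, on each of which the output is constant.

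**Lemma 6.** *If a comparison tree has breadth at most $2^B$, with $B\ge1$, and $\gamma\le 1/(8B)$, then $\mathbb E Z\le2$.*

*Proof.* Let $Z(v)$ be the weight of the restricted subtree at $v$. We show by induction from the leaves that

$$\mathbb E Z(v)\le 1+\frac{\log\lambda(v)}{B}\le2 .$$

At a leaf, $Z(v)=\lambda(v)=1$. Now let $v$ have children $v_-,v_0,v_+$. Their weights are independent of what happens to the coordinate queried at $v$.

If that coordinate is live, then $Z(v)=2(Z(v_-)+Z(v_0))$, which has expectation at most $8$. If it is fixed, then $Z(v)$ is $Z(v_-)$ or $Z(v_+)$ with equal probability. Since $\lambda(v)=\lambda(v_-)+\lambda(v_+)$, concavity of the logarithm gives

$$\mathbb EZ(v)\le 8\gamma+1+\frac{\log\lambda(v_-)+\log\lambda(v_+)}{2B}\le 8\gamma+1+\frac{\log\lambda(v)-1}{B}.$$

As $8\gamma\le1/B$, the induction is complete. ∎

Lemma 6 simplifies a winner $W_i$ only when $K$ is small. For arbitrary $K$, we apply it to the individual comparisons and then restrict again.

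Suppose the variables $z$ are divided into blocks of size $w$. An *$\varepsilon$-block restriction* independently assigns each block a string in $\{0,1,*\}^w$ having at most two entries different from $0$. The probability of a string is proportional to $\varepsilon^{\#\text{stars}}$, and starred variables remain free.

**Lemma 7.** *Under an $\varepsilon$-block restriction, a DNF of width at most $\Delta$ has decision-tree depth at least $H$ with probability at most $(4\varepsilon\Delta)^H$.*

*Proof.* Consider the canonical decision tree under a restriction $\omega$. It takes the first term that is not falsified, queries all its free variables, and stops if the term is satisfied. Otherwise it repeats, and it outputs $0$ when no term remains.

Suppose this tree has a path with at least $H$ queries. Fix such a path and keep its first $H$ queries. Form $\omega'$ from $\omega$ by giving each of these variables the value required by the term for which it was queried. For each of the $H$ variables, record its position in that term, its value on the path, and whether it is the last recorded variable of that term. There are at most $(4\Delta)^H$ possible records.

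The record and $\omega'$ determine $\omega$. The first term on the path is the first term not falsified by $\omega'$, and the record identifies its queried variables. Resetting them to their values on the path exposes the next term in the same way. Continuing identifies all $H$ stars.

Replacing a star by $0$ or $1$ does not increase the number of nonzero entries in a block. So $\omega'$ is in the support, and $\Pr[\omega]=\varepsilon^H\Pr[\omega']$. Summing over $\omega'$ and the records proves the lemma. ∎

### 5.3 Proof of Theorem 1

We may assume that $s\le2^{k/48}$. This leaves finitely many triples $(A,K,d)$, so one choice of $V_0$ works for all of them.

**Embedding a grid.** Split the vocabulary into $k^5$ disjoint ranges of $N=\lfloor V/k^5\rfloor$ values, indexed by $(r,j)\in[k]\times[k^4]$. Consider the grid with coordinates $(r,c,j)\in[k]\times[k^4]\times[k^4]$.

In category $c$, document $y$ holds the $y_{rcj}$-th value of range $(r,j)$, for every $r$ and $j$. Alternative $r$ of query $x$ accepts in category $c$ the $x_{rcj}$-th value of range $(r,j)$, for every $j$. On this submatrix, relevance is

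$$\bigvee_{r=1}^{k}\ \bigwedge_{c=1}^{k^4}\ \bigvee_{j=1}^{k^4}\ [x_{rcj}=y_{rcj}].\tag{3}$$

Pass to the subgrid given by Lemma 5, on which (3) still holds. The coordinates sharing a pair $(r,c)$ form a *block*, and there are $k^5$ blocks.

**Simplifying the comparisons.** Apply a $\gamma$-restriction with $\gamma=1/k$. There are at most $s^3$ trees in Lemma 5(1), and Lemma 6 applies to each with $B=k/8$. With probability at least $1/2$, their total weight is at most $4s^3$. In that case each has depth at most

$$\Delta=2+3\log s\le k/8 .$$

A block has $k^3$ live coordinates in expectation. By the Chernoff bound, with probability $1-o(1)$ every block has at least $w=\lfloor k^3/2\rfloor$. Fix a restriction with both properties. Keep $w$ live coordinates in each block, and set the bits of the others to $0$.

**Simplifying the winners.** The event $W_i\ne j$ says that some $j'$ has a larger inner product than $j$, or has an equal one and $j'<j$. It is a disjunction of decision trees of depth at most $\Delta$, and hence a DNF of width at most $\Delta$. There are at most $s^2$ such events.

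Apply an $\varepsilon$-block restriction with $\varepsilon=1/k$. We fix a variable $z_\ell$ by giving both $\alpha_\ell$ and $\beta_\ell$ its value. Since $4\varepsilon\Delta\le1/2$, we can use Lemma 7 with $H=\lceil2+2\log s\rceil$. With probability at least $3/4$, all these events have decision trees of depth at most $2+2\log s$.

Such a tree has weight at most $4^{2+2\log s}=16s^4$. Each indicator matrix $[W_i=j]$ then has rank at most $16s^4$. Moreover,

$$S=\sum_{i,j}[W_i=j]\cdot\langle q_i,p_j\rangle ,$$

and rank is submultiplicative under entrywise products. Therefore

$$\operatorname{rank}(S-\theta)\le 16s^4\cdot AKd+1\le16s^6+1.\tag{4}$$

**The hard instance survives.** For large $k$, the normalizing constant of a block satisfies

$$\binom w2\le 1+w(1+\varepsilon)+\binom w2(1+\varepsilon)^2\le2\binom w2 .$$

A block is therefore all zero with probability $O(k^{-6})$, and has two stars with probability at least $1/(2k^2)$. By the union and Chernoff bounds, with probability $1-o(1)$ no block is all zero and every alternative has at least $k^2/4$ two-star blocks. Fix a restriction with these properties for which (4) also holds.

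Let $\mu=\lfloor k/2\rfloor$. In each alternative $r>\mu$, set all stars to $0$. This falsifies its two-star blocks, and with them the alternative. In each alternative $r\le\mu$, keep $\mu^2$ two-star blocks and set all other stars to $1$. This satisfies all its other blocks.

In the $t$-th kept block of alternative $r$, give the two stars the bits

$$(\alpha,\beta)=(\neg a_{rt},\,1)\qquad\text{and}\qquad(\alpha,\beta)=(1,\,\neg b_{rt}).$$

The block is satisfied exactly when $\neg(a_{rt}\wedge b_{rt})$. The query now depends only on $a$ and the document only on $b$, and (3) becomes $\neg F_\mu(a,b)$.

Thus $\theta-S$ sign-represents $F_\mu$ on this submatrix. Lemma 1 and (4) give $16s^6+1\ge2^{\Omega(k)}$, so $s=2^{\Omega(k)}$. ∎

### 5.4 Proof of Theorem 2

For fixed $m,L$ and $c_0\le 1$, both inequalities are trivial outside a finite set of triples $(A,K,d)$. We may therefore let $V$ be large in terms of $A,K,d$ as well.

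As above, split the vocabulary into $L$ ranges, and let queries and documents pick one value from each range in each category. This gives a grid with coordinates $(c,j)\in[m]\times[L]$. A pair is relevant exactly when its type has a $0$ in every category. Apply Lemma 5.

**Query vectors.** Draw a type $\tau$ by choosing one uniformly random coordinate in each category to be $0$, and giving all other coordinates independent uniform signs. This type is relevant. Since $S-\theta=\max_JP_J$, some $P_J$ is positive at $\tau$. Writing $D=Ad+1$, it suffices to show that for each of the $K^A$ choices of $J$,

$$\Pr[P_J>0\text{ at }\tau]\le\left(\frac{\log D}{L}\right)^m.\tag{5}$$

Every $P_J$ is negative on irrelevant pairs. So if its tree outputs $+$ on $\tau$, the path must query all $m$ zeros. Otherwise we could change an unqueried zero to $+$ and reach the same leaf with an irrelevant type.

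Consider a path from the root that ends with its $m$-th $0$-edge and has $t$ other edges. The type $\tau$ follows it with probability $L^{-m}2^{-t}$ if its zeros lie in distinct categories, and with probability $0$ otherwise.

For any node $v$, sum $2^{-\operatorname{dist}(v,v')}$ over the internal nodes $v'$ reachable from $v$ without $0$-edges. The result is the expected length of a uniformly random $\pm$ walk from $v$ to a leaf. This equals the entropy of the leaf reached, so it is at most $\log\lambda(v)\le\log D$.

Cutting each path after every $0$-edge now shows that the sum of $2^{-t}$ over all the paths is at most $(\log D)^m$. This proves (5), and hence (a).

**Document vectors.** Put $B=K\log(2d)$, $\gamma=1/(8B)$ and $\mu=\min\{m,\lfloor\sqrt{\gamma L/2}\rfloor\}$. By taking $c_0$ small, we may assume that $\mu$ exceeds any fixed constant. Since $R(\mu,L,V)$ is a submatrix of $R(m,L,V)$, we may build the grid with only $\mu$ categories.

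Apply a $\gamma$-restriction. By Lemmas 5(2) and 6, with probability at least $1/2$ the trees for $W_1,\dots,W_A$ have total weight at most $4A$. By Chebyshev's inequality, a category has fewer than $\mu^2$ live coordinates with probability at most $4/(\gamma L)\le2/\mu^2$. So some restriction has total weight at most $4A$ and leaves at least $\mu^2$ live coordinates in every category. Setting the surplus bits to $0$ turns the relevance matrix into $F_\mu$.

On a rectangle where $W_i$ is constant, the matrix $\max_j\langle q_i,p_j\rangle$ has rank at most $d$. There are at most $4A$ rectangles in total, so $\operatorname{rank}(S-\theta)\le4Ad+1$. Lemma 1 gives (b). ∎

*Proof of Corollary 4.* Theorem 3 with $g=L$ gives size $m^{O(m/A)}$. For the lower bound, we may assume $s<m^m$. Then $\log(Ad+1)\le m\log m$, and Theorem 2(a) gives

$$s^A\ge K^A\ge(4m/\log m)^m\ge m^{m/2}.$$

For part 2, let $\sigma=\log(5s)$, which is at least both $\log(4Ad+1)$ and $\log(2d)$. Theorem 2(b) gives $\sigma\ge c_0m$ or $\sigma^3\ge c_0^2L/K$. In both cases $\sigma=\Omega((L/K)^{1/3})$. ∎

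### 5.5 Small Vocabularies Need Few Vectors

*Proof of Theorem 5.* **Two document vectors.** Let $\eta=1/(5mL^3)$. Normalized random sign vectors give unit vectors $\varphi(1),\dots,\varphi(V)$ in dimension $O(\eta^{-2}\log V)$ whose pairwise inner products are at most $\eta$ in absolute value. Then

$$\nu_c=\Big\langle\sum_{a\in X_c}\varphi(a),\ \sum_{b\in Y_c}\varphi(b)\Big\rangle$$

is within $L^2\eta$ of $|X_c\cap Y_c|$. Use the score

$$S=\sum_{c=1}^m\sum_{i=1}^L\max\{0,\ 1-(\nu_c-i)^2\}.$$

With exact intersection sizes in place of the $\nu_c$, this would count the satisfied categories. Each summand is $2$-Lipschitz in $\nu_c$, so the total error is at most $2mL^3\eta<1/2$. The threshold $m-1/2$ therefore separates relevant from irrelevant documents.

Each expression $1-(\nu_c-i)^2$ is a quadratic polynomial in the vector $\sum_{b\in Y_c}\varphi(b)$, with coefficients depending only on the query. So $S$ is a Chamfer score with $mL$ query vectors and two document vectors. One document vector is zero, and the other lists the monomials of degree at most $2$ for every category.

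**One query vector.** Write queries and documents as lists of values in binary. Relevance in $R_k(m,L,V)$ is then computed by a constant-depth AND/OR circuit of size $\operatorname{poly}(k,m,L,\log V)$. By Beigel and Tarui [5], every such circuit equals a symmetric function of $T$ conjunctions of literals, where $T$ is quasi-polynomial in the circuit size.

Each conjunction is the product of a condition on $X$ and a condition on $Y$. Hence there are vectors $a(X),b(Y)\in\{0,1\}^T$ and a set $I\subseteq\{0,\dots,T\}$ such that a pair is relevant exactly when $\langle a,b\rangle\in I$.

Take the single query vector $(a,1)^{\otimes2}$ and the document vectors $-(b,-i)^{\otimes2}$ for $i\in I$. The score is $\max_{i\in I}-(\langle a,b\rangle-i)^2$, which is $0$ on relevant pairs and at most $-1$ on the others. The size is at most $(T+1)^3$. ∎

## 6 Discussion and Limitations

Late interaction handles a conjunction of disjunctions at a cost independent of the vocabulary, and we have shown that it cannot do so efficiently after one further disjunction. Within AND-of-OR queries, both sides of the interaction are needed: polynomially many vectors on one side cannot make up for having few on the other.

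These are worst-case statements about ordering an entire relevance matrix exactly, and size counts real numbers rather than bits. The vocabulary supplied by Ramsey's theorem is enormous. Our bounds are exponential in a power of the number of attribute values in a query, but not in its bit length, and Theorem 5 shows that this is unavoidable for these rules. The results therefore rule out compact constructions that work for every vocabulary. They give no numerical bound for the ANDOR benchmark, which has twenty values per category, and we report no experiments.

Two questions remain open.

- Does Theorem 1 already hold for a doubly exponential vocabulary, the smallest order that Theorem 5 allows?
- At polynomial size, the number of document vectors needed in Corollary 4 lies between $\Omega(L/\log^3m)$ and $L$. What is the correct logarithmic factor?
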